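\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}
\title{\Large\bf High-dimensional inference with outliers in every variable:\\
near-minimax rates and the limits of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider inference on a scalar treatment coefficient in a linear model with $n$ observations and $p$ controls, when an adversary may overwrite a proportion $\epsilon$ of the values of every variable. Possibly no observation is clean. Let $s\le S$ be the smaller and the larger of the sparsities of the outcome and treatment equations, where $S=p$ is allowed. Assume a well-conditioned sub-Gaussian design, independent symmetric sub-Gaussian errors, and coefficients of bounded Euclidean norm. In the range where it vanishes, the minimax error is, up to logarithmic factors,
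\[
n^{-1/2}+s/n+\min\big\{\epsilon\sqrt S,\ \epsilon\sqrt s+\sqrt{s\epsilon}\,n^{-1/4}\big\}.
\]
The lower bound requires $p\ge\max(n,s^3)$ and $n\epsilon\ge\log(np)$. The upper bound is attained by a new estimator, which compares the optimal values of $\ell_1$-norm penalized convex programs. Ignoring logarithms, and for $s\ll\sqrt n$, root-$n$ inference withstands $\sqrt n/\min(s,\sqrt S)$ outliers per variable and no more. The estimator has the asymptotic variance of least squares on clean low-dimensional data up to $\sqrt{n/S}$ outliers per variable. If the outcome equation is the denser one, no estimator keeps this variance beyond that point.

\medskip
\noindent\textbf{KEYWORDS:} cellwise outliers, high-dimensional inference, minimax rate, efficiency.

\medskip
\noindent\textbf{MSC 2020 Subject Classification:} Primary 62F35; secondary 62J07, 62C20.
\end{abstract}

\section{Introduction}

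Consider $n$ independent copies of an outcome $y_i$, a scalar treatment $d_i$ and a vector of controls $x_i\in\R^p$, linked by
\begin{equation}\label{model}
y_i=\alpha d_i+x_i^\top\beta+u_i,\qquad d_i=x_i^\top\pi+\xi_i,
\end{equation}
where $u_i$, $\xi_i$ and $x_i$ are orthogonal. The parameter of interest is $\alpha$, and $p$ can be much larger than $n$. The $n\times(p+2)$ data matrix $(y,d,X)$ is not available. What is recorded is
\begin{equation}\label{contam}
(\tilde y,\tilde d,\tilde X)=(y,d,X)+\Gamma,\quad\text{each column of $\Gamma$ having at most $n\epsilon$ nonzero entries.}
\end{equation}
The positions and the values of these outliers are arbitrary. They may depend on the whole sample, on its law and on additional randomness. As soon as $p\epsilon\ge2$ and $n\epsilon\ge1$, every row can contain an outlier.

Our starting point is \citet{B20}, who gives the outcome and each treatment its own sparse vector of outliers. With a Gaussian design, his estimator is asymptotically normal if all equations have $o(\sqrt n/\log p)$ nonzero coefficients and $o(\sqrt n/\log n)$ outliers. It is also efficient, meaning that it has the asymptotic variance of least squares with fixed $p$ and no outliers. We use the word in the same sense. One of his examples is a genetic study with measurement errors, in which a few genes are the treatments and the others are the controls. In such a study the controls are as exposed to errors as the treatments, yet his model keeps them clean. This leads to two questions. How many outliers per variable can root-$n$ inference withstand? Does robustness still come at no cost in efficiency?

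We answer both, up to logarithmic factors, for well-conditioned sub-Gaussian designs, independent symmetric sub-Gaussian errors and coefficient vectors of bounded Euclidean norm. Let $\norm\beta_0\le s_y$, $\norm\pi_0\le s_d$, $s=s_y\wedge s_d$ and $S=s_y\vee s_d$. Theorem \ref{thminimax} shows that, in the range where the error vanishes, the outliers add
\begin{equation}\label{headline}
\min\big\{\epsilon\sqrt S,\ \epsilon\sqrt s+\sqrt{s\epsilon}\,n^{-1/4}\big\}
\end{equation}
to the minimax error. The lower bound assumes $p\ge n\vee s^3$ and $n\epsilon\ge\log(np)$. For $s\ll\sqrt n$, the root-$n$ rate is therefore attainable up to $\sqrt n/(s\wedge\sqrt S)$ outliers per variable, and not beyond. Efficiency is attainable up to $\sqrt{n/S}$ outliers per variable (Theorem \ref{than}). If $s_y\ge s_d$, it is not attainable beyond (Theorem \ref{thlocal}). For instance, let $s_d=1$ and $s_y=\sqrt n$. Efficiency is then lost at $n^{1/4}$ outliers per variable, whereas the root-$n$ rate survives until $n^{1/2}$.

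The term $\sqrt{s\epsilon}\,n^{-1/4}$ is an interaction between sparsity, contamination and sampling noise. If $S=p$ and $s=n\epsilon=n^{0.3}$, both $s/n$ and $\epsilon\sqrt s$ are negligible relative to $n^{-1/2}$, but the minimax error is about $n^{-0.45}$. The mechanism is as follows. Suppose that the denser equation is spread over $k$ controls. By changing $k$ covariances by $\epsilon$ each, the adversary hides a treatment effect of size $\epsilon\sqrt k$. This leaves a dense trace in the other equation, which is supposed to be sparse. But the trace cannot be told apart from $s$ random coefficients of size $n^{-1/2}$ as long as $k\epsilon\lesssim s/\sqrt n$.

Our estimator has two steps. The first removes whichever regression functions are sparse. The second computes a penalized loss as a function of the treatment coefficient, minimized over all other parameters. This convex function is nearly symmetric about $\alpha$, and we estimate $\alpha$ by the midpoint of a horizontal chord. A score built from fitted residuals would be hard to analyze here, because the adversary can write information about the errors into $\tilde X$. The optimal \emph{value} of a penalized program, in contrast, moves by a deterministically small amount under any contamination \eqref{contam}. All probabilistic arguments can then be made on the clean sample.

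\medskip\noindent\textbf{Related literature.} For clean data, root-$n$ inference on one coefficient goes back to \citet{BCH14}, \citet{JM14}, \citet{vdG14} and \citet{ZZ14}. The necessity of the term $s\log p/n$ is due to \citet{RSZZ15} and \citet{CG17}. It is known that only one of the two equations needs to be very sparse; see \citet{JM18}, \citet{ZB18} and \citet{BZ22}. Formula \eqref{headline} gives the price of this flexibility in the presence of outliers.

Penalizing a vector of outliers amounts to using the Huber loss \citep{SO11}. Our first step is the extended lasso of \citet{NT13} applied to clipped regressors, and our treatment of the outlier term follows the approach of \citet{DT19}. These two papers have clean regressors and study estimation. \citet{CC26} construct robust moment conditions for double machine learning and study their breakdown point and asymptotic normality.

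Cellwise contamination was formalized by \citet{AVYZ09}. Error bounds under such contamination were obtained by \citet{CCM13} for sparse regression and by \citet{LT18} for precision matrices. \citet{CHR26} develop cellwise robust inference for multivariate regression, but do not target $p\gg n$. The closest work is \citet{DDKLP25}, who use the adversary \eqref{contam}. They determine the optimal Euclidean error for a dense regression vector, with a standard Gaussian design and a sample that is large relative to the dimension. The terms $\epsilon\sqrt s$ and $\epsilon\sqrt S$ are counterparts of their rates, and we use their coordinate-by-coordinate coupling. To our knowledge, the interaction term, the two thresholds and the estimator are new. We borrow two further ideas. Measuring association by comparing the spreads of a sum and a difference is due to \citet{GK72}. Sparse priors that mimic a common shift appear in lower bounds for the estimation of a null distribution \citep{CJ10,KG25}.

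\medskip\noindent\textbf{Notation.} We assume $p\ge2$ and set $\ell=\log(np)$. For $a,b\in\R^n$, $\ip ab=a^\top b/n$ and $\norm a_n^2=\ip aa$. The number of nonzero entries is $\norm\cdot_0$, the largest absolute entry is $\norm\cdot_\infty$, and the sub-Gaussian norm is $\norm\cdot_{\psi_2}$. The maximum and the minimum are $\vee$ and $\wedge$. For a vector $b$, let
\[
\rho(b)=1+\sum_j(|b_j|\wedge1),\qquad\text{so that}\quad\rho(b)\le1+\norm b_0\wedge\norm b_1 .
\]
The Huber function is $H_T(z)=\min_\gamma\{(z-\gamma)^2/2+T|\gamma|\}$. Its derivative is $\psi(z)=(-T)\vee z\wedge T$, which we apply entrywise to vectors and matrices. The letters $c,C$ denote positive constants that depend only on the constant $M$ introduced below. The constants hidden in $\lesssim$ may also depend on the tuning constant $A$.

\section{Estimation}

\subsection{Framework}

Everything, including $p$, $\epsilon$, the law of the data and the adversary, can change with $n$, except for the constants $M\ge6$ and $A$. Let $\sigma^2=\E u_i^2$, $\tau^2=\E\xi_i^2$ and $\beta^0=\beta+\alpha\pi$.

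\begin{assumption}\label{asdesign}
Equations \eqref{model} and \eqref{contam} hold with $\epsilon\ge1/n$, and:
\begin{enumerate}[(i)]
\item the vectors $z_i=(u_i,\xi_i,x_i^\top)^\top$ are i.i.d., with $\norm{a^\top z_i}_{\psi_2}\le M$ and $\E(a^\top z_i)^2\ge1/M$ for every unit vector $a$;
\item $\E[x_iu_i]=\E[x_i\xi_i]=0$, $\E[\xi_iu_i]=0$ and $|\alpha|\le M$.
\end{enumerate}
\end{assumption}

The second assumption says which equations are sparse: both, the one for $y$, or the one for $d$.

\begin{assumption}\label{ascase}
For some $s\ge1$, one of the following cases holds, and it is known which.
\begin{enumerate}
\item[(B)] $\norm\beta_0\vee\norm\pi_0\le s$.
\item[(Y)] $\norm\beta_0\le s$, $\norm\pi_2\le M$, and $u_i$ is symmetric and independent of $(\xi_i,x_i)$.
\item[(D)] $\norm\pi_0\le s$, $\norm\beta_2\vee\norm\pi_2\le M$, and $\xi_i$ is symmetric and independent of $(u_i,x_i)$.
\end{enumerate}
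\end{assumption}

Case (B) allows coefficients of any size, heteroscedastic errors and a binary treatment.

\subsection{Estimator}

Fix a constant $A$ and choose deterministic tuning parameters
\begin{equation}\label{tuning}
T=A\sqrt\ell,\qquad\lambda_0=\frac T{\sqrt n}+8T^2\epsilon,\qquad\lambda\in[\lambda_0,2\lambda_0],\qquad\mu\ge\lambda .
\end{equation}
All results on the estimator require $A\ge A_0$, where $A_0$ depends only on $M$. Let $\bar X=\psi(\tilde X)$ be the clipped controls. By the robust regression of a vector $v$ on a matrix $\bar W$, we mean the component $b$ of a solution of
\begin{equation}\label{step1}
\min_{b,\ \gamma\in\R^n}\ \frac12\norm{v-\bar Wb-\gamma}_n^2+\lambda\norm b_1+\frac Tn\norm\gamma_1 .
\end{equation}
The first step produces estimates $\widehat b_y,\widehat b_d$ of targets $b_y,b_d$ as in the following table. The last column defines the vector $\theta$ that is left to the second step.

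\begin{center}
\begin{tabular}{|c|l|l|c|c|}\hline
Case&$\widehat b_y$&$\widehat b_d$&$(b_y,b_d)$&$\theta$\\\hline
(B)&$\tilde y$ on $\bar X$&$\tilde d$ on $\bar X$&$(\beta^0,\pi)$&$0$\\
(Y)&$\tilde y$ on $(\psi(\tilde d),\bar X)$, last $p$ coefficients&$0$&$(\beta,0)$&$\pi$\\
(D)&$0$&$\tilde d$ on $\bar X$&$(0,\pi)$&$\beta^0$\\\hline
\end{tabular}
\end{center}

For the second step, form the clipped residuals $\widehat r_y=\psi(\tilde y-\bar X\widehat b_y)$ and $\widehat r_d=\psi(\tilde d-\bar X\widehat b_d)$. Define the profile loss
\begin{equation}\label{profile}
\Phi(a)=\min_{b\in\R^p,\ \gamma\in\R^n}\ \frac12\norm{\widehat r_y-a\widehat r_d-\bar Xb-\gamma}_n^2+\mu\norm b_1+\frac Tn\norm\gamma_1 .
\end{equation}
The estimator $\widehat\alpha$ is any solution of
\begin{equation}\label{step2}
\Phi(\widehat\alpha-1)=\Phi(\widehat\alpha+1).
\end{equation}
A solution exists because $\Phi$ is convex, and either constant (if $\widehat r_d=0$) or coercive.

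\subsection{Rate of convergence of the first-step estimator}

Let $\rho_*=\rho(b_y)+\rho(b_d)$ and $\delta=\sqrt s\,\lambda+\ell\epsilon\rho_*$.

\begin{theorem}\label{thfirst}
Let Assumptions \ref{asdesign} and \ref{ascase} hold and let $\delta\to0$. With probability tending to one, both $g=\widehat b_y-b_y$ and $g=\widehat b_d-b_d$ satisfy
\[
\norm g_2+\norm{Xg}_n\lesssim\delta,\qquad\lambda\norm g_1\lesssim\delta^2 .
\]
\end{theorem}

The quantity $\rho$ counts the variables whose outliers matter. After clipping, a control with a small coefficient counts only in proportion to that coefficient.

\subsection{Second-step estimator}

\begin{theorem}\label{thrate}
Let Assumptions \ref{asdesign} and \ref{ascase} hold and suppose that
\[
\Lambda:=\frac\mu\lambda\,\delta^2+\ell\epsilon\Big(\rho_*+\norm\theta_1\wedge\frac1\mu\Big)\to0 .
\]
For every $q>0$ there is a constant $C_q$, depending only on $(q,M,A)$, such that
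\[
\limsup_{n\to\infty}\Pr\big(|\widehat\alpha-\alpha|>C_q(n^{-1/2}+\Lambda)\big)\le q .
\]
\end{theorem}

The vector $\theta$ need not be sparse, nor even estimable. The penalty $\mu$ balances two errors. A small $\mu$ lets the second step absorb the error of the first. A large $\mu$ limits the use of the contaminated controls. With few outliers, the smallest value of $\mu$ yields an efficient estimator.

\begin{theorem}\label{than}
Let Assumptions \ref{asdesign} and \ref{ascase} hold, take $\mu=\lambda$, and suppose that
\begin{equation}\label{condan}
s\ell=o(\sqrt n),\qquad n\epsilon\,\{\rho(\beta)+\rho(\pi)\}=o(\sqrt n/\ell).
\end{equation}
Then
\[
\sqrt n(\widehat\alpha-\alpha)=\frac1{\tau^2\sqrt n}\sum_{i=1}^n\xi_iu_i+o_P(1).
\]
Moreover $\widehat\sigma^2=2\Phi(\widehat\alpha)$ and $\widehat\tau^2=2\Phi(\widehat\alpha+1)-2\Phi(\widehat\alpha)$ satisfy $\widehat\sigma^2-\sigma^2=o_P(1)$ and $\widehat\tau^2-\tau^2=o_P(1)$. If $\E[u_i^2\xi_i^2]=\sigma^2\tau^2$, which is automatic in cases (Y) and (D), then $\sqrt n\,\widehat\tau(\widehat\alpha-\alpha)/\widehat\sigma$ converges in distribution to $\N(0,1)$.
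\end{theorem}

Under \eqref{condan}, $\lambda=2T/\sqrt n$ satisfies \eqref{tuning} for large $n$, so that neither $s$ nor $\epsilon$ has to be known. Suppose that the coefficients have bounded $\ell_1$-norm and that $\log p\asymp\log n$. Then \eqref{condan} reduces to the two growth conditions of \citet{B20}, although every control now has outliers of its own. In two respects our setting is narrower than his: the treatment is scalar, and the tuning needs the bound $M$.

\subsection{Optimality}

For $1\le s_y,s_d\le p$, let $\cP(s_y,s_d)$ be the set of laws of the clean data that satisfy \eqref{model} and conditions (i) and (ii) of Assumption \ref{asdesign}, for which $u_i,\xi_i,x_i$ are independent, $u_i$ and $\xi_i$ are symmetric, and
\[
\norm\beta_0\le s_y,\qquad\norm\pi_0\le s_d,\qquad\norm\beta_2\vee\norm\pi_2\le M .
\]
With $s=s_y\wedge s_d$ and $S=s_y\vee s_d$, define
\[
k=S\wedge\Big(s+\frac s{\sqrt n\,\epsilon}\Big),\qquad
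r_+=\frac1{\sqrt n}+\frac{s\ell}n+\ell\,\epsilon\sqrt k,\qquad
r_-=\frac1{\sqrt n}+\frac{s\ell}n+\frac{\epsilon\sqrt k}{\ell^{1/4}} .
\]
The quantity $\epsilon\sqrt k$ has the order of \eqref{headline}. Our main result is the following.

\begin{theorem}\label{thminimax}
Suppose that $\epsilon\ge1/n$ and $r_+\to0$. The suprema below are over the laws in $\cP(s_y,s_d)$ and the contaminations \eqref{contam}.
\begin{enumerate}[(i)]
\item Compute $\widehat\alpha$ as in case (Y) if $s_y\le s_d$, and as in case (D) otherwise. Take $\mu=\lambda$ if $k=S$, and $\mu=\lambda\vee k^{-1/2}$ otherwise. For every $q>0$ there is $C_q$, depending only on $(q,M,A)$, such that
\[
\limsup_{n\to\infty}\ \sup\Pr(|\widehat\alpha-\alpha|>C_qr_+)\le q .
\]
\item Suppose also that $p\ge n\vee s^3$ and $n\epsilon\ge\ell$. There is a universal $c_0>0$ such that, for large $n$, every estimator $\check\alpha$ satisfies
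\[
\sup\Pr(|\check\alpha-\alpha|\ge c_0r_-)\ge1/4 .
\]
This remains true if the supremum is restricted to Gaussian laws.
\end{enumerate}
\end{theorem}

Thus $\widehat\alpha\pm C_qr_+$ is a uniformly valid confidence interval of asymptotic level $1-q$, and no interval that is always shorter than $2c_0r_-$ has uniform coverage above $3/4$. The first two terms of the rate are sharp. For the third, a factor $\ell^{5/4}$ separates the bounds, and we do not close this gap. If $z_i$ is centered, the rate in (i) can be reached without symmetry: apply the procedure to differences of disjoint pairs of observations, which halves $n$ and doubles $\epsilon$.

The last theorem concerns the second condition in \eqref{condan}. Its bounds hold even when $\beta$ is known.

\begin{theorem}\label{thlocal}
Let $n\epsilon\ge\ell$ and $\beta=\beta_n\in\R^p$. Let $P_\alpha$ be the law under which $(u_i,d_i,x_i)$ is standard normal and $y_i=\alpha d_i+x_i^\top\beta+u_i$. Let $\check\alpha$ be any estimator.
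\begin{enumerate}[(i)]
\item Suppose that $\norm\beta_0\le s$ and $\epsilon(\sqrt s+\rho(\beta))\le1$. There is a Gaussian law $P'$ satisfying Assumption \ref{asdesign} and case (B), with the same $\beta$ and with $\norm\pi_\infty\le\epsilon$, such that under $P_0$ or under $P'$ some contamination \eqref{contam} gives
\[
\Pr\big(|\check\alpha-\alpha|\ge\epsilon\rho(\beta)/12\big)\ge1/2-1/n .
\]
\item Suppose that a subvector $\beta_J$ has a fixed norm $\norm{\beta_J}_2=B>0$ and satisfies $\norm{\beta_J}_\infty=o(\sqrt n\,\epsilon)$. Then, for every $z>0$,
\[
\liminf_{n\to\infty}\ \sup\Pr\big(\sqrt n|\check\alpha-\alpha|>z\big)\ge\Pr\big(|\N(0,1+B^2)|>z\big),
\]
where the supremum is over $\{P_\alpha:|\alpha|\le1\}$ and the contaminations \eqref{contam}.
\end{enumerate}
\end{theorem}

Part (i) shows that the factor $\rho(\beta)$ cannot be dropped from \eqref{condan}. In part (ii) the efficient variance is $\sigma^2/\tau^2=1$, whereas $1+B^2$ is the variance obtained by omitting the controls in $J$. Controls with coefficients well below $\sqrt n\,\epsilon$ are therefore useless for reducing the variance.

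To see the consequence for $\cP(s_y,s_d)$, let $s_y\ge s_d$, $s_d\ell=o(\sqrt n)$ and $n\epsilon\ge\ell$. By Theorem \ref{than}, $\widehat\alpha$ is efficient if $n\epsilon=o(\sqrt{n/s_y}/\ell)$. Now let $\beta$ have $s_y$ entries equal to $s_y^{-1/2}$. By part (ii), no estimator is efficient over the class if $n\epsilon/\sqrt{n/s_y}\to\infty$. Yet Theorem \ref{thminimax} gives the root-$n$ rate as long as $n\epsilon=O(\sqrt n/(s_d\ell^2))$.

\section{Computation}

After rescaling $\gamma$, programs \eqref{step1} and \eqref{profile} are lasso problems with $n$ additional columns. They can be solved by alternating a lasso step in $b$ with soft thresholding in $\gamma$, as in \citet{B20}. The complete procedure is:
\begin{enumerate}
\item clip the controls and solve \eqref{step1} once or twice, according to the case;
\item form the clipped residuals;
\item find a zero of the nondecreasing function $a\mapsto\Phi(a+1)-\Phi(a-1)$ by bisection.
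\end{enumerate}
Under the conditions of Theorem \ref{thrate}, the zero lies in $[-M-1,M+1]$ with probability tending to one. An accuracy of $1/n$ affects none of the results and takes $O(\log n)$ convex programs. No sample splitting is needed.

\section{Proofs}

\subsection{Preliminaries}

In Sections 4.1 to 4.4 we have $\delta\to0$, and hence $\ell=o(n)$.

\begin{lemma}\label{ldesign}
Let $W$ have $p'\le p+1$ columns and $n$ i.i.d.\ rows $w_i$, with $\norm{a^\top w_i}_{\psi_2}\le C$ and $\E(a^\top w_i)^2\ge c$ for all unit $a$. With probability tending to one, for all $h\in\R^{p'}$ and all nonempty $I\subset\{1,\dots,n\}$,
\begin{align}
n^{-1}\norm{Wh}_1&\ge c\norm h_2-C\sqrt{\ell/n}\,\norm h_1,\label{lowerW}\\
\norm{(Wh)_I}_2&\le C\sqrt{|I|\log(en/|I|)}\,\norm h_2+C\sqrt\ell\,\norm h_1.\label{upperW}
\end{align}
\end{lemma}

\begin{Proof}
By H\"older's inequality, $\E|w_i^\top h|\ge(\E|w_i^\top h|^2)^{3/2}(\E|w_i^\top h|^4)^{-1/2}\ge c\norm h_2$. Let $Z=\sup_{\norm h_1\le1}|n^{-1}\norm{Wh}_1-\E|w_i^\top h||$ and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} give, for $t>0$,
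\[
\E e^{tZ}\le\E\exp\Big(4t\Big\lVert\frac1n\sum_i\varepsilon_iw_i\Big\rVert_\infty\Big)\le2p'e^{Ct^2/n}.
\]
Markov's inequality with $t=\sqrt{n\ell}$ yields \eqref{lowerW}.

Fix $N=|I|$ and let $j=\lceil N\log(en/N)/\ell\rceil$. For a set $J$ of $j\wedge p'$ columns and unit vectors $a,b$, the variable $a^\top W_{IJ}b$ has mean at most $C\sqrt N$ in absolute value. Its centered version has sub-Gaussian norm at most $C$. There are at most $e^{Cj\ell}$ choices of $I$, of $J$ and of $(a,b)$ in $1/4$-nets of the unit spheres. Hence all these submatrices have operator norm at most $C\sqrt{j\ell}$, with probability at least $1-e^{-2\ell}$. A union bound makes this simultaneous in $N$. Cut $h$ into blocks of $j$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\norm h_2+\norm h_1/\sqrt j$. Since $j\ell\le N\log(en/N)+\ell$ and $\norm h_2\le\norm h_1$, we obtain \eqref{upperW}.
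\end{Proof}

Define the clean residuals $r_y=y-Xb_y$ and $r_d=d-Xb_d$. In the three cases, $(r_y,r_d)$ equals $(\alpha\xi+u,\xi)$, $(\alpha d+u,d)$ and $(y,\xi)$ respectively. Their entries have sub-Gaussian norm at most $C$, and $\norm\theta_2\le C$. For $t\in\R$,
\begin{equation}\label{vt}
v_t:=r_y-(\alpha-t)r_d=X\theta_t+\eta_t,\qquad\eta_t=u+t\xi,
\end{equation}
where $\theta_t=t\theta$ in case (Y) and $\theta_t=\theta$ otherwise. Let $\cE$ be the event on which:
\begin{enumerate}[(a)]
\item \eqref{lowerW} and \eqref{upperW} hold for $W=X$ and, in case (Y), for $W=(d,X)$;
\item all entries of $X,u,\xi,r_y,r_d$ are bounded by $C\sqrt\ell$, and $\norm{X\theta}_n\le C$;
\item $\norm{X^\top u}_\infty/n$, $\norm{X^\top\xi}_\infty/n$, $\ip u\xi$, $\ip u{X\theta}$, $\ip\xi{X\theta}$, $\norm u_n^2-\sigma^2$ and $\norm\xi_n^2-\tau^2$ are all at most $C\sqrt{\ell/n}$ in absolute value.
\end{enumerate}
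In case (Y), Lemma \ref{ldesign} applies to $(d,X)$ because the linear map $(\xi_i,x_i)\mapsto(d_i,x_i)$ and its inverse have norm at most $1+M$. That lemma, the sub-Gaussian tail bound and Bernstein's inequality give $\Pr(\cE)\to1$. The event $\cE$ depends only on the clean sample. For $A$ large enough, $T\ge2$ and, on $\cE$, for all $|t|\le2$,
\begin{equation}\label{good}
\norm X_\infty\vee\norm{r_y}_\infty\vee\norm{r_d}_\infty\vee\norm{\eta_t}_\infty\le T/2,\qquad\norm{X^\top\eta_t}_\infty/n\le\lambda/4,\qquad\norm{v_t}_n\le C .
\end{equation}

The contamination enters through two inequalities. On $\cE$, clipping does not alter the clean cells. Each column of $\Delta=\bar X-X$ thus has at most $n\epsilon$ nonzero entries, all bounded by $2T$. It follows that
\begin{equation}\label{Delta}
\frac Tn\norm{\Delta h}_1\le2T^2\epsilon\norm h_1\le\frac\lambda4\norm h_1\qquad\text{for all }h.
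\end{equation}
Next, let $\gamma$ be $\tilde y-y$ or $\tilde d-d$, and let $e=\gamma-\Delta b$ for some $b$. By subadditivity of $z\mapsto|z|\wedge2T$,
\begin{equation}\label{ebound}
\sum_i(|e_i|\wedge2T)\le2Tn\epsilon+\sum_jn\epsilon\,(2T|b_j|\wedge2T)=2Tn\epsilon\,\rho(b).
\end{equation}
In case (Y) we have $d=r_d$, so both inequalities also hold for the design $(d,X)$. Finally, let $\cH(v)=n^{-1}\sum_iH_T(v_i)$. Minimizing over $\gamma$ in \eqref{step1} and \eqref{profile} produces the loss $\cH$, which satisfies $|\cH(v)-\cH(v')|\le T\norm{v-v'}_1/n$.

\subsection{Proof of Theorem \ref{thfirst}}

We work on $\cE$. The clean version of each first-step regression is $v=Wb+\eta$, where
\[
\norm b_0\le2s,\qquad\rho(b)\le\rho_*,\qquad\norm\eta_\infty\le T/2\le T-1,\qquad\norm{W^\top\eta}_\infty/n\le C\sqrt{\ell/n}.
\]
The observed residual at $b$ is $\eta+e$, with $e$ as in \eqref{ebound}. Put $\bar e_i=|e_i|\wedge2T$. For every real $t$,
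\[
H_T(\eta_i+e_i-t)-H_T(\eta_i+e_i)\ge H_T(\eta_i-t)-H_T(\eta_i)-\bar e_i|t|\ge-\eta_it+H_1(t)-\bar e_i|t| .
\]
The first inequality holds because $|\psi(z+e_i)-\psi(z)|\le\bar e_i$. The second holds because $t\mapsto H_T(\eta_i-t)$ is convex with second derivative $1$ on $(-1,1)$.

Let $b+h$ be the estimator. We compare the objective at $b+h$ and at $b$, and use \eqref{Delta} together with $\norm{b+h}_1-\norm b_1\ge\norm h_1-3\sqrt s\norm h_2$. This gives
\begin{equation}\label{basic}
\frac1n\sum_iH_1(w_i^\top h)+\Big(\frac{3\lambda}4-C\sqrt{\frac\ell n}\Big)\norm h_1\le3\sqrt s\,\lambda\norm h_2+\frac1n\sum_i\bar e_i|w_i^\top h| .
\end{equation}
The function $H_1$ is convex, even and $1$-Lipschitz. By Jensen's inequality and \eqref{lowerW}, the first term is at least $H_1(c\norm h_2)-C\sqrt{\ell/n}\norm h_1$.

For the last term let $N=\lceil n\epsilon\rho_*\rceil\le2n\epsilon\rho_*$, which is below $n$ for large $n$. The weights $\bar e_i/(2T)$ lie in $[0,1]$ and sum to at most $N$. Hence, by \eqref{upperW},
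\[
\frac1n\sum_i\bar e_i|w_i^\top h|\le\frac{2T\sqrt N}n\max_{|I|=N}\norm{(Wh)_I}_2\le CA\,\ell\epsilon\rho_*\norm h_2+C\sqrt{\ell\epsilon\rho_*}\ \lambda\norm h_1 .
\]
Since $\ell\epsilon\rho_*\to0$ and $\sqrt{\ell/n}\le\lambda/A$, for large $A$ and $n$ inequality \eqref{basic} implies
\[
H_1(c\norm h_2)+\lambda\norm h_1/2\lesssim\delta\norm h_2 .
\]
Because $H_1(z)\ge z(z\wedge1)/2$ for $z\ge0$ and $\delta\to0$, we get $\norm h_2\lesssim\delta$, and then $\lambda\norm h_1\lesssim\delta^2$. Each $g$ is zero or a subvector of such an $h$. The bound on $\norm{Xg}_n$ follows from \eqref{upperW} with $|I|=n$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thrate}}

Define
\[
V(v)=\min_b\{\cH(v-Xb)+\mu\norm b_1\},\qquad\bar V(v)=\min_b\{\cH(v-\bar Xb)+\mu\norm b_1\}.
\]
Then $\Phi(a)=\bar V(\widehat r_y-a\widehat r_d)$. The clean counterpart of $\Phi(\alpha-t)$ is the convex function $\phi(t)=V(v_t)$.

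Let $\cK=\{w\in\R^n:\norm w_\infty\le T,\ \norm{X^\top w}_\infty\le n\mu\}$ and let $\Pi$ be the Euclidean projection on $\cK$. We have $\cH(v)=\max_{\norm w_\infty\le T}\{\ip wv-\norm w_n^2/2\}$, so the minimax theorem gives
\begin{equation}\label{dual}
V(v)=\max_{w\in\cK}\Big\{\ip wv-\frac12\norm w_n^2\Big\}=\frac12\norm v_n^2-\frac12\norm{v-\Pi v}_n^2 .
\end{equation}
In particular $V$ is even and differentiable, with $n\nabla V(v)=\Pi v$.

\subsubsection{Removing the outliers}

\begin{lemma}\label{lapprox}
On $\cE$, for large $n$, $\sup_{|t|\le2}|\Phi(\alpha-t)-\phi(t)|\lesssim\Lambda$.
\end{lemma}

\begin{Proof}
Let $g=\widehat b_y-b_y$ and $e=\tilde y-y-\Delta b_y$, so that $\widehat r_y=\psi(r_y-\bar Xg+e)$. Since $|r_{yi}|\le T/2$ and $(z-T/2)_+\le z^2/(2T)$,
\[
|\widehat r_{yi}-(r_y-\bar Xg)_i|\le|e_i|\wedge2T+\big(|(\bar Xg)_i|-T/2\big)_+\le|e_i|\wedge2T+|(\Delta g)_i|+\frac{(x_i^\top g)^2}{2T}.
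\]
By \eqref{Delta}, \eqref{ebound} and Theorem \ref{thfirst}, whose conclusion holds on $\cE$,
\[
\frac Tn\norm{\widehat r_y-(r_y-\bar Xg)}_1\lesssim\ell\epsilon\rho_*+\delta^2 .
\]
The same holds for $\widehat r_d$. By its definition, $\bar V$ satisfies $|\bar V(v+z+\bar Xg)-\bar V(v)|\le T\norm z_1/n+\mu\norm g_1$ for all $v,z,g$. As $|\alpha-t|\le M+2$, we obtain
\[
|\Phi(\alpha-t)-\bar V(v_t)|\lesssim\ell\epsilon\rho_*+\mu\delta^2/\lambda .
\]

It remains to compare $\bar V(v_t)$ with $V(v_t)$. By \eqref{Delta}, the two objectives differ by at most $2T^2\epsilon\norm b_1$ at any $b$. It is thus enough to show that a minimizer $b$ of either one satisfies $\norm b_1\le C(\norm\theta_1\wedge\mu^{-1})$. Let $X'\in\{X,\bar X\}$ be the corresponding design. Comparison with $0$ gives $\mu\norm b_1\le\norm{v_t}_n^2/2\le C$. By \eqref{Delta}, the convexity of $\cH$ and \eqref{good},
\[
\cH(v_t-X'b)\ge\cH(\eta_t)-\frac\mu4\norm{b-\theta_t}_1-\frac\mu4\norm b_1,\qquad
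\cH(v_t-X'\theta_t)\le\cH(\eta_t)+\frac\mu4\norm{\theta_t}_1 .
\]
Comparison with $\theta_t$ therefore gives $\norm b_1\le3\norm{\theta_t}_1\le6\norm\theta_1$.
\end{Proof}

\subsubsection{Slope of the clean profile}

\begin{lemma}\label{lslope}
On $\cE$, for large $n$, $\phi'(t)\ge\tau^2/8$ if $t\ge1/2$ and $\phi'(t)\le-\tau^2/8$ if $t\le-1/2$.
\end{lemma}

\begin{Proof}
Let $t=\pm1/2$ and $w_0=\Pi v_0$. By (b) and (c), there is $\kappa=C/A<1$ such that $t\xi/\kappa\in\cK$. Then $w=(1-\kappa)w_0+t\xi$ belongs to $\cK$. Insert $w$ in \eqref{dual} and use $v_t=v_0+t\xi+X(\theta_t-\theta_0)$. The terms in $\ip{w_0}\xi$ cancel, which leaves
\[
\phi(t)\ge(1-\kappa)\ip{w_0}{v_0}-\frac{(1-\kappa)^2}2\norm{w_0}_n^2+t\ip\xi{v_0}+\frac{t^2}2\norm\xi_n^2+\ip w{X(\theta_t-\theta_0)} .
\]
The first two terms sum to at least $(1-\kappa)\phi(0)\ge\phi(0)-C/A$. The third is $o(1)$ by (c). The last is zero except in case (Y). In that case $v_0=u\in\cK$, so $w=(1-\kappa)u+t\xi$ and the term is $o(1)$ by (c). Hence, for $A$ large,
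\[
\phi(t)-\phi(0)\ge\tau^2/8-C/A-o(1)\ge\tau^2/16 .
\]
The result follows by convexity.
\end{Proof}

\subsubsection{Symmetry of the clean profile}

On $\cE$ we have $\eta_t\in\cK$ for $|t|\le2$. A projection satisfies $\norm{\Pi v-\Pi v'}_n^2\le\ip{\Pi v-\Pi v'}{v-v'}$, and $|V(v+Xb)-V(v)|\le\mu\norm b_1$. Therefore, on $\cE$ and for $|t|\le2$,
\begin{equation}\label{close}
\norm{\Pi v_t-\eta_t}_n^2\le\ip{\Pi v_t-\eta_t}{X\theta_t}\le4\mu\norm\theta_1,\qquad\Big|\phi(t)-\frac12\norm{\eta_t}_n^2\Big|\le2\mu\norm\theta_1 .
\end{equation}

\begin{lemma}\label{lsym}
Let $R=\phi(1)-\phi(-1)-2\ip u\xi$. In case (B), $R=0$ on $\cE$. In cases (Y) and (D), $n\E R^2\le C$, and $n\E R^2\to0$ if $\mu\norm\theta_1\to0$.
\end{lemma}

\begin{Proof}
Case (B) follows from \eqref{close} with $\theta=0$. Let $(\zeta,\omega)=(u,\xi)$ in case (Y) and $(\zeta,\omega)=(\xi,u)$ in case (D). Put $f=X\theta+\omega$. Since $V$ is even, $\phi(\pm1)=V(f\pm\zeta)$ in both cases. Thus
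\[
R=G(\zeta)-G(-\zeta),\qquad G(z)=V(f+z)-\frac12\norm{\omega+z}_n^2 .
\]
Given $(X,\omega)$, the function $G$ is fixed and $\zeta$ has the same law as $-\zeta$. Hence $\E R^2\le4\E\operatorname{var}(G(\zeta)\mid X,\omega)$.

By \eqref{dual}, $G$ is an affine function minus half the squared distance to a convex set, so it is concave. Its rescaled gradient
\[
D(z):=n\nabla G(z)=\Pi(f+z)-\omega-z=X\theta-(I-\Pi)(f+z)
\]
is $1$-Lipschitz. Write $D=D(\zeta)$ and $a_n=\E\norm D_n^2$. Let $\zeta^{(i)}$ be $\zeta$ with $\zeta_i$ replaced by an independent copy $\zeta_i'$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} bounds the variance of $G(\zeta)$ by $\sum_i\E(G(\zeta^{(i)})-G(\zeta))_+^2$. By concavity, $G(\zeta^{(i)})-G(\zeta)\le(\zeta_i'-\zeta_i)D_i/n$. With the Cauchy--Schwarz inequality,
\[
n\E R^2\le\frac4n\sum_i\E[(\zeta_i'-\zeta_i)^2D_i^2]\le4\sqrt{a_n}\,\Big(\frac1n\sum_i\E[(\zeta_i'-\zeta_i)^4D_i^2]\Big)^{1/2}.
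\]
Let $D_i^0$ be $D_i$ evaluated after setting $\zeta_i$ to zero. It is independent of $(\zeta_i,\zeta_i')$, and $|D_i-D_i^0|\le|\zeta_i|$. Hence
\[
\E[(\zeta_i'-\zeta_i)^4D_i^2]\le C\big(1+\E(D_i^0)^2\big)\le C(1+\E D_i^2),
\]
and $n\E R^2\le C\sqrt{a_n(1+a_n)}$.

Since $0\in\cK$, we have $\norm D_n\le\norm{X\theta}_n+\norm{f+\zeta}_n$. So $\E\norm D_n^4\le C$ and $a_n\le C$. Moreover $D=\Pi v_1-\eta_1$. By \eqref{close}, $a_n\le4\mu\norm\theta_1+C\Pr(\cE^c)^{1/2}$, which gives the last claim.
\end{Proof}

\subsubsection{Conclusion}

Let $F(t)=\phi(t+1)-\phi(t-1)$ and $\widehat F(t)=\Phi(\alpha-t-1)-\Phi(\alpha-t+1)$. The function $\widehat F$ is nondecreasing and vanishes at $\widehat t=\alpha-\widehat\alpha$. On $\cE$, for large $n$ and $|t|\le1/2$, Lemmas \ref{lapprox} and \ref{lslope} give
\[
|\widehat F(t)-F(t)|\le C_1\Lambda,\qquad F'(t)\ge\tau^2/4,
\]
with $C_1$ depending on $(M,A)$. Put $t_0=8\tau^{-2}(|F(0)|+C_1\Lambda)$. If $t_0\le1/2$, then $\widehat F(-t_0)<0<\widehat F(t_0)$, and hence $|\widehat t|\le t_0$. Finally, $F(0)=2\ip u\xi+R$. By Lemma \ref{lsym} and Chebyshev's inequality, $|F(0)|\le C/\sqrt{qn}$ with probability at least $1-q-o(1)$. As $\Lambda\to0$, this proves the theorem.\hfill$\Box$

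\subsection{Proof of Theorem \ref{than}}

Write $\rho=\rho(\beta)+\rho(\pi)$. We have $\rho_*\le C\rho$ and, because $\norm\theta_\infty\le C$, also $\norm\theta_1\le C\rho$. By \eqref{condan}, $\ell\epsilon\rho=o(n^{-1/2})$ and
\[
\delta^2\lesssim s\ell/n+s(\ell\epsilon)^2+(\ell\epsilon\rho)^2=o(n^{-1/2}).
\]
So $\Lambda=o(n^{-1/2})$, and $\widehat t=O_P(n^{-1/2})$ by Theorem \ref{thrate}. Since $\epsilon\ge1/n$, we have $\lambda\lesssim\sqrt n\,\epsilon\ell$, and hence $\mu\norm\theta_1\to0$.

By \eqref{close} and (c), on $\cE$ and uniformly in $|t|\le2$,
\[
\phi'(t)=\ip{\Pi v_t}{r_d}=\ip{\eta_t}{r_d}+o(1)=t\tau^2+o(1),\qquad2\phi(t)=\sigma^2+t^2\tau^2+o(1).
\]
Lemmas \ref{lapprox} and \ref{lsym} now yield
\[
0=\widehat F(\widehat t)=2\ip u\xi+\widehat t\,\{2\tau^2+o_P(1)\}+o_P(n^{-1/2}),
\]
which is the announced expansion. Lemma \ref{lapprox} also gives $2\Phi(\widehat\alpha)=2\phi(\widehat t)+o_P(1)=\sigma^2+o_P(1)$, and similarly $2\Phi(\widehat\alpha+1)=\sigma^2+\tau^2+o_P(1)$. The last claim follows from Lyapunov's central limit theorem, since $\E|u_i\xi_i|^3\le C$ and $\sigma^2\wedge\tau^2\ge1/M$.\hfill$\Box$

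\subsection{Proof of Theorem \ref{thminimax}}

\subsubsection{Proof of the upper bound}

On $\cP(s_y,s_d)$, with the case chosen in the statement, $\rho_*\le C\sqrt s$ and $\norm\theta_1\le C\sqrt S$. Since $\ell\epsilon\lesssim\lambda$, we have $\delta\lesssim\sqrt s\,\lambda$. The choice of $\mu$ ensures $\sqrt S\wedge\mu^{-1}\le\sqrt k$. As $s\le k$, it follows that $\Lambda\lesssim s\lambda\mu+\ell\epsilon\sqrt k$.

If $\mu=\lambda$, then $s\lambda\mu\lesssim s\ell/n+(\ell\epsilon\sqrt s)^2\lesssim r_+$. Otherwise $\mu=k^{-1/2}$ and $k<S$. Then $s\lambda\lesssim\ell s(n^{-1/2}+\epsilon)=\ell\epsilon k$, so that $s\lambda\mu\lesssim\ell\epsilon\sqrt k$. In both cases $\Lambda\lesssim r_+$. Theorem \ref{thrate} applies with the same constant to every sequence of laws and contaminations, which proves (i).

\subsubsection{A Gaussian family}

For $t\in\R$ and $m,b\in\R^p$, let $Q(t,m,b)$ be the law of $(z_1,z_2,x)$ given by
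\[
x=mz_1+g,\qquad z_2=tz_1+b^\top x+g_0,\qquad(z_1,g_0,g)\sim\N(0,I_{p+2}).
\]
It can be read as a law of $(y,d,x)$ in two ways. Put $\kappa_1=1+\norm m_2^2$ and $\kappa_2=\kappa_1+t^2$. Gaussian conditioning gives:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Reading&$\alpha$&$\beta$&$\pi$&$\sigma^2$&$\tau^2$\\\hline
1: $(d,y)=(z_1,z_2)$&$t$&$b$&$m/\kappa_1$&$1$&$1/\kappa_1$\\
2: $(y,d)=(z_1,z_2)$&$t/\kappa_2$&$(m-tb)/\kappa_2$&$b+tm/\kappa_1$&$1/\kappa_2$&$1+t^2/\kappa_1$\\\hline
\end{tabular}
\end{center}
In both readings $u,\xi,x$ are independent, and $x$ has covariance matrix $I+mm^\top$. If $|t|\le1$ and $\norm m_2\le2$, conditions (i) and (ii) of Assumption \ref{asdesign} hold with $M=6$. If also $\norm b_2\le1$, then $\norm\beta_2\vee\norm\pi_2\le3$.

The next lemma uses the hybrid coupling of \citet{DDKLP25}.

\begin{lemma}\label{lcouple}
Let $n\epsilon\ge\ell$, $|e_0|\le\epsilon/4$ and $|e_j|(1+b_j^2)^{1/2}\le\epsilon/4$ for $j=1,\dots,p$. Write $e=(e_1,\dots,e_p)^\top$. Some contamination \eqref{contam} turns a sample from $Q(t,m,b)$ into data whose law is within total variation distance $2/n$ of $Q(t+e_0-b^\top e,\,m+e,\,b)^{\otimes n}$.
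\end{lemma}

\begin{Proof}
Given $z_1$, the two laws of $(z_2,x)$ are Gaussian with a common precision matrix, whose diagonal is $(1,1+b_1^2,\dots,1+b_p^2)$. Their means differ by $(e_0,e)z_1$. Add this difference one coordinate at a time. At the step for $x_j$, the law of the other coordinates is unchanged. The conditional law of $x_j$ is normal with variance $(1+b_j^2)^{-1}$, and its mean moves by $e_jz_1$. A maximal coupling of the conditional laws changes only $x_j$. It does so with probability at most $0.4|e_j|(1+b_j^2)^{1/2}\E|z_1|\le\epsilon/12$. The same holds for $z_2$.

Compose these couplings, independently for each row. By Chernoff's bound, a given column undergoes more than $n\epsilon$ changes with probability at most $(\exp(1)/12)^{n\epsilon}\le\exp(-\ell)$. The adversary applies the coupling unless some column exceeds its budget, which has probability at most $(p+1)/(np)\le2/n$.
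\end{Proof}

\subsubsection{Sparse priors that mimic a common shift}

\begin{lemma}\label{lprior}
There is a universal $C_0\ge1$ such that, for all $L\ge1$ and $0<\vartheta\le1$, there are probability measures $G_0,G_1$ on $\R$ with
\[
G_i(\R\setminus\{0\})\vee\int z^2\,dG_i(z)\le C_0\vartheta L,\qquad
\mathrm{TV}\big(G_0*\N(0,1),\,G_1*\N(\vartheta,1)\big)\le C_0e^{-L^2/4}.
\]
\end{lemma}

\begin{Proof}
The constants in this proof are universal. Fix a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$. Let $K_L(z)=LK(Lz)$ and $g=K_L-K_L(\cdot-\vartheta)$. Since $g(z)=\int_0^\vartheta K_L'(z-r)\,dr$, we have $\int(1+z^2)|g(z)|\,dz\le C\vartheta L$. As $\int g=0$, the positive and negative parts $g_+,g_-$ have the same mass $\kappa$. With $\mathbf D_0$ the point mass at $0$, set
\[
G_0=\frac{\mathbf D_0+g_-(z)\,dz}{1+\kappa},\qquad G_1=\frac{\mathbf D_0+g_+(z+\vartheta)\,dz}{1+\kappa}.
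\]
The first bound follows. Let $\varphi$ be the standard normal density and $f=\varphi-K_L*\varphi$. The two convolutions have densities that differ by $(f-f(\cdot-\vartheta))/(1+\kappa)$, so their distance is at most $\norm f_{L^1}$. The Fourier transform $\hat f$ vanishes on $[-L,L]$, and $|\hat f(w)|+|\hat f'(w)|\le C(1+|w|)e^{-w^2/2}$. By the Cauchy--Schwarz inequality and Plancherel's identity, $\norm f_{L^1}\le C(\norm{\hat f}_{L^2}+\norm{\hat f'}_{L^2})\le Ce^{-L^2/4}$.
\end{Proof}

\subsubsection{Proof of the lower bound}

We use Le Cam's method in the following form. Suppose that two priors on pairs (law, contamination) have values of $\alpha$ in two intervals at distance at least $2r$, and induce laws of the data at total variation distance $v$. Then every estimator has $\sup\Pr(|\check\alpha-\alpha|\ge r)\ge(1-v)/2$. It suffices to obtain $v\le1/2$ with $r$ proportional to each of the three terms of $r_-$ in turn.

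\medskip\noindent\emph{The term $n^{-1/2}$.} Take $Q(0,0,0)$ and $Q(n^{-1/2}/2,0,0)$ in reading 1, without outliers. The Kullback--Leibler divergence between the samples is $1/8$, so $v\le1/4$.

\medskip\noindent\emph{The term $s\ell/n$.} This is the argument of \citet{RSZZ15} and \citet{CG17}, and it uses no outliers. Let $(y,d,g)$ be standard normal and $x=(y+d)h+g$, with $\norm h_0\le s$ and $\norm h_2\le1$. Then
\[
\alpha=-\frac{\norm h_2^2}{1+\norm h_2^2},\qquad\beta=\frac h{1+\norm h_2^2},\qquad\pi=\frac h{1+2\norm h_2^2},
\]
and the law belongs to $\cP(s_y,s_d)$. The first prior is $h=0$. The second picks one coordinate uniformly in each of $s$ disjoint blocks of size $\lfloor p/s\rfloor$, and sets it to $a=(\log p/(12n))^{1/2}$. Condition on the sample of $(y,d)$. With probability tending to one, $\norm{y+d}_2^2\le3n$. With $h'$ an independent copy of $h$, the conditional chi-square divergence then satisfies
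\[
1+\chi^2\le\E e^{3nh^\top h'}\le\Big(1+\frac{p^{1/4}}{\lfloor p/s\rfloor}\Big)^s\le\exp(2s^2p^{-3/4})\to1 .
\]
So $v\to0$. Because $p\ge n$, the separation is at least $sa^2/2\ge s\ell/(48n)$.

\medskip\noindent\emph{The term $\epsilon\sqrt k/\ell^{1/4}$.} Define
\[
k_1=\Big\lfloor S\wedge\frac s{300C_0\,\epsilon\sqrt{n\ell}}\Big\rfloor,\qquad k_0=s\vee k_1 .
\]
Then $k_0\le k\le s+300C_0\sqrt\ell\,(k_1+1)\le601C_0\sqrt\ell\,k_0$. It is enough to obtain a separation of order $\epsilon\sqrt{k_0}$.

Let $\mathbf 1$ be the indicator vector of the first $k_0$ coordinates, $b=\mathbf 1/\sqrt{k_0}$ and $t=\epsilon\sqrt{k_0}/6$. Note that $t\to0$. Use reading $j=1$ if $s_d\le s_y$ and reading $j=2$ otherwise. Call $h$ admissible if it is supported on the first $k_0$ coordinates, $\norm h_0\le s$ and $\norm h_2\le1$. For admissible $h$, consider
\[
P_h^0=Q(0,h,b),\qquad P_h^1=Q\big(t,\,h+(j-1)tb,\,b\big).
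\]
By the table, the coefficient vector of the sparser equation is proportional to $h$, and the other one is supported on $k_0\le S$ coordinates. Both laws therefore belong to $\cP(s_y,s_d)$. We have $\alpha=0$ under $P_h^0$ and $\alpha\ge t/6$ under $P_h^1$.

Leave $P_h^0$ uncontaminated. Contaminate $P_h^1$ by Lemma \ref{lcouple} with $e_0=0$ and $e=tb=(\epsilon/6)\mathbf 1$, which is allowed since $\sqrt2/6<1/4$. Up to $2/n$ in total variation, the data are then a sample from
\[
Q(0,\,h+\nu\mathbf 1,\,b),\qquad\nu=j\epsilon/6 .
\]
It remains to find priors under which $h^0$ and $h^1+\nu\mathbf 1$ are indistinguishable. If $k_0=s$, take $h^1=0$ and $h^0=\nu\mathbf 1$, which is admissible for large $n$. Then $v\le2/n$.

If $k_0>s$, then $\vartheta:=2\sqrt n\,\nu\le\sqrt n\,\epsilon\le1$. Apply Lemma \ref{lprior} with $L=3\sqrt\ell$. Let the first $k_0$ coordinates of $2\sqrt n\,h^i$ be i.i.d.\ with law $G_i$, and the others zero. The definition of $k_1$ gives $\E\norm{h^i}_0\le s/100$ and $\E\norm{h^i}_2^2\le s/(400n)\to0$. So $h^i$ is admissible with probability at least $0.99-o(1)$.

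Under $Q(0,m,b)^{\otimes n}$, let $Z\in\R^n$ be the sample of $z_1$, whose law does not depend on $m$. Given $Z$, the statistic $X^\top Z/\norm Z_2^2\sim\N(m,I/\norm Z_2^2)$ is sufficient for $m$. If $\norm Z_2^2\le4n$, this statistic can be generated from one observation of $\N(2\sqrt n\,m,I)$ by rescaling and adding noise. The mixtures over $m=h^0$ and $m=h^1+\nu\mathbf 1$ are thus at distance at most
\[
\Pr(\norm Z_2^2>4n)+k_0\,\mathrm{TV}\big(G_0*\N(0,1),G_1*\N(\vartheta,1)\big)\le o(1)+C_0\,p\,e^{-9\ell/4}\to0 .
\]
After conditioning both priors on admissibility, $v\le0.02+o(1)$. The separation is $t/6=\epsilon\sqrt{k_0}/36$. This completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{thlocal}}

We use reading 1, in which $P_\alpha=Q(\alpha,0,\beta)$.

\medskip\noindent(i) Take $e_0=\epsilon/4$. On the support of $\beta$ take $e_j=-(\epsilon/4)\operatorname{sign}(\beta_j)(1+\beta_j^2)^{-1/2}$, and set $e_j=0$ elsewhere. Then $\norm e_2\le1$ and
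\[
t:=e_0-\beta^\top e=\frac\epsilon4\Big(1+\sum_j\frac{|\beta_j|}{(1+\beta_j^2)^{1/2}}\Big)\in\Big[\frac{\epsilon\rho(\beta)}6,\frac{\epsilon\rho(\beta)}4\Big].
\]
The law $P'=Q(t,e,\beta)$ has the required properties, and its treatment coefficient is $t$. By Lemma \ref{lcouple}, a contaminated sample from $P_0$ is within distance $2/n$ of a clean sample from $P'$. Le Cam's method gives the result.

\medskip\noindent(ii) Let $a=\beta_J/B$, extended by zeros to a unit vector of $\R^p$. Consider the model $\{Q(t_1,t_2a,\beta):t=(t_1,t_2)\in\R^2\}$. Fix $K>0$. For large $n$ and all $\norm t_2\le K/\sqrt n$, the vector $e=t_2a$ satisfies the condition of Lemma \ref{lcouple}, because $\norm{\beta_J}_\infty/\sqrt n=o(\epsilon)$. A sample from $Q(t_1,t_2a,\beta)$ is therefore within distance $2/n$ of a contaminated sample from $P_\alpha$ with $\alpha=t_1+Bt_2$.

In this model $(d,\,y-x^\top\beta,\,x^\top a)$ is sufficient. Given $d$, the last two coordinates have law $\N(td,I_2)$. The reduced model is smooth, does not depend on $n$, and has Fisher information $I_2$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdV98}, applied with the loss $\mathbf 1\{|\cdot|>z\}$, states that every possibly randomized estimator satisfies
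\[
\sup_{K>0}\ \liminf_{n\to\infty}\ \sup_{\norm t_2\le K/\sqrt n}\Pr{}_t\big(\sqrt n\,|\check\alpha-t_1-Bt_2|>z\big)\ge\Pr\big(|\N(0,1+B^2)|>z\big).
\]
This proves the claim.\hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem[Alqallaf et al.(2009)]{AVYZ09} Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. \emph{Annals of Statistics} 37.
\bibitem[Bellec and Zhang(2022)]{BZ22} Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28.
\bibitem[Belloni et al.(2014)]{BCH14} Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81.
\bibitem[Beyhum(2020)]{B20} Beyhum, J. (2020). High-dimensional inference robust to outliers with $\ell_1$-norm penalization. arXiv:2012.14118.
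\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cai and Guo(2017)]{CG17} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45.
\bibitem[Cai and Jin(2010)]{CJ10} Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics} 38.
\bibitem[Centofanti et al.(2026)]{CHR26} Centofanti, F., Hubert, M. and Rousseeuw, P. J. (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
\bibitem[Chen et al.(2013)]{CCM13} Chen, Y., Caramanis, C. and Mannor, S. (2013). Robust sparse regression under adversarial corruption. \emph{International Conference on Machine Learning}.
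\bibitem[\v{C}\'{\i}\v{z}ek and \v{C}\'{\i}\v{z}kov\'a(2026)]{CC26} \v{C}\'{\i}\v{z}ek, P. and \v{C}\'{\i}\v{z}kov\'a, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.
\bibitem[Dalalyan and Thompson(2019)]{DT19} Dalalyan, A. S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. arXiv:1904.06288.
\bibitem[Diakonikolas et al.(2025)]{DDKLP25} Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem[Gnanadesikan and Kettenring(1972)]{GK72} Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28.
\bibitem[Javanmard and Montanari(2014)]{JM14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15.
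\bibitem[Javanmard and Montanari(2018)]{JM18} Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46.
\bibitem[Kotekal and Gao(2025)]{KG25} Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Transactions on Information Theory} 71.
\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Loh and Tan(2018)]{LT18} Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. \emph{Electronic Journal of Statistics} 12.
\bibitem[Nguyen and Tran(2013)]{NT13} Nguyen, N. H. and Tran, T. D. (2013). Robust lasso with missing and grossly corrupted observations. \emph{IEEE Transactions on Information Theory} 59.
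\bibitem[Ren et al.(2015)]{RSZZ15} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics} 43.
\bibitem[She and Owen(2011)]{SO11} She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{Journal of the American Statistical Association} 106.
\bibitem[van de Geer et al.(2014)]{vdG14} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42.
\bibitem[van der Vaart(1998)]{vdV98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhang and Zhang(2014)]{ZZ14} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B} 76.
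\bibitem[Zhu and Bradic(2018)]{ZB18} Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electronic Journal of Statistics} 12.
\end{thebibliography}

\end{document}
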